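\documentclass{amsart}
\usepackage{amsfonts,amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\Y{\mathbf{Y}}
\def\X{\mathbf{X}}
\def\P{\mathbf{P}}
\def\z{\mathbf{z}}
\def\e{{\rm e}}
\def\eps{\epsilon}
\def\vol{{\rm vol}\,}

\begin{document}

\title[Rates for the joint+marginal approach]{Convergence rates for optimal solutions in the ``joint+marginal'' approach to parametric polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre's ``joint+marginal'' hierarchy approximates the moments of the optimal solution $x^*(y)$ of a polynomial program that depends on a parameter $y$. We determine the exponent of this convergence for generic objectives. For every Archimedean description of the constraints and a generic linear term in the objective, the relaxation of order $i$ gives these moments, and the map $x^*(\cdot)$ in $L_1$, with error $O(\log^4 i/i)$. This holds at all orders that pass a computable test, and these orders have density one. It holds at every order after averaging, and without averaging if the optimal value function is Lipschitz. The exponent $1$ is optimal, and is twice what follows from the optimality gap and quadratic growth. We also bound the gap in terms of the smoothness $\nu$ of the value function. For regular constraints it is $O(i^{-1-\nu})$ whenever $\nu<3$, which is sharp for $\nu=0,1,2$.
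\end{abstract}

\keywords{Parametric and polynomial optimization; semidefinite relaxations; convergence rates}
\maketitle

\section{Introduction}

Consider a family of polynomial optimization problems $\P_y$, where $y$ ranges over a compact set $\Y\subset\R^p$ that carries a probability measure $\varphi$. One would like to know the optimal value $J(y)$ and the optimal solution $x^*(y)$ as functions of $y$. For this purpose Lasserre \cite{las} introduced a hierarchy of semidefinite programs whose unknowns stand for the moments of a measure in $(x,y)$ with marginal $\varphi$. His main result \cite[Theorem 3.3]{las} assumes that $x^*(y)$ is unique for almost all $y$. It states that the optimal values $\rho_i$ of the relaxations tend to $\rho=\int J\,d\varphi$, and that their nearly optimal solutions $\z^i$ tend to the moments of $(x^*(y),y)$. The proof is by compactness and gives no rate.

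The quantitative results that we know concern mainly the values. Zhu, Oster and Khoo \cite{zok} obtain a gap $O(\log i/i)$ in a trigonometric setting where the feasible set does not depend on $y$. A general method for bounding such gaps is given in \cite{stl}. Gamertsfelder and Mourrain \cite{gm} prove polynomial rates for generalized moment problems whose dual is attained, which here would force $J$ to be a polynomial $\varphi$-almost everywhere; their result on optimizers is qualitative. For problems without parameters, rates for minimizers are given in \cite{sch}, and the optimal worst-case rates for the values were recently obtained in \cite{opt}. Finally, Marx et al.\ \cite{marx} recover a function from the \emph{exact} moments of its graph, with $L_1$ error $O(i^{-1/2})$ for Lipschitz functions.

Our main concern is the convergence of the solutions $\z^i$. When $J$ has a jump, the gap $\rho-\rho_i$ can be of order $1/i$. Even under quadratic growth, an error $1/i$ in the objective only bounds the error in the solution by $i^{-1/2}$. We show that this square root can be avoided.

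\subsection*{Contribution}
We assume throughout that $\varphi$ has a bounded density.

(a) We introduce a nondegeneracy condition, which involves neither a constraint qualification nor continuity of $J$ or $x^*$. For any constraints and any objective $f$, it holds for $f+c'x$ when $c$ lies in an open dense set of full measure (Theorem \ref{th-gen}).

(b) Under the uniqueness hypothesis of \cite{las}, $\z^i$ converges at a polynomial rate. For nondegenerate problems the error is $O(\log^4i/i)$, both for the moments and, in $L_1(\varphi)$, for an explicit polynomial estimate of $x^*(\cdot)$ (Theorem \ref{th-main}). The bound holds in quadratic mean over the orders, and at a set of orders of density one that can be recognized from the values $\rho_i$. It holds at all orders if $J$ is Lipschitz. The exponent $1$ cannot be improved (Example \ref{ex1}). We do not know whether exceptional orders really occur, nor what the best power of the logarithm is.

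(c) If $J$ has H\"older smoothness $\nu$, the gap decays with exponent at least $1+\nu$. This holds up to logarithms for $\nu\le1$ and arbitrary Archimedean constraints, and without logarithms for $\nu<3$ and regular constraints (Theorem \ref{th-val}).

The proof of (b) has two ingredients. The first rounds $\z^i$ to a measure on the feasible set with second-order accuracy. It uses reweighting by squares, as in \cite{bks} and in the kernel method of \cite{ff}, together with the bounds of \cite{opt} for a fixed polynomial. The second multiplies a dual certificate of order $i-s$ by the square of a cutoff of degree $s$. This shows that, at distance about $1/s$ from the singularities of $J$, the error is governed by the \emph{increment} $\rho_i-\rho_{i-s}$, which is typically much smaller than the gap.

\section{A generic growth condition}

We write $\R[x,y]_k$ for the polynomials of degree at most $k$ in $x\in\R^n$ and $y\in\R^p$, and $\|q\|$ for the Euclidean norm of the coefficients of $q$. The letter $C$ denotes positive constants that may change from line to line. They may depend on the problem, but not on the order of the relaxation or on its chosen solution.

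\subsection*{The parametric optimization problem}
Let $f,h_1,\ldots,h_m\in\R[x,y]$, where $h_1,\ldots,h_{m'}$ depend only on $y$. Set
\[\Y:=\{y: h_j(y)\ge0,\ j\le m'\},\qquad \K:=\{(x,y):h_j(x,y)\ge0,\ j\le m\},\]
and $\K_y:=\{x:(x,y)\in\K\}$. For $y\in\Y$, the problem $\P_y$ is
\[J(y):=\min\,\{f(x,y):x\in\K_y\},\]
and $\X^*_y$ is its set of minimizers. With $h_0:=1$, let $Q_k$ be the cone of all $\sum_{j=0}^m\sigma_jh_j$, where the $\sigma_j$ are sums of squares and $\deg\sigma_jh_j\le2k$. The following is in force in the whole paper.

\begin{assumption}\label{ass}
The constraints are Archimedean, that is, $R^2-|(x,y)|^2\in Q_{k_0}$ for some $R\ge1$ and $k_0$. The set $\K_y$ is nonempty for all $y\in\Y$. The probability measure $\varphi$ on $\Y$ has a bounded Lebesgue density.
\end{assumption}

We fix a semi-algebraic selector $g(y)\in\X^*_y$. Both $J$ and $g$ are bounded and semi-algebraic. ``Almost all'' refers to Lebesgue measure.

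\subsection{Semi-algebraic functions}
We use cell decomposition, semi-algebraic choice and uniform finiteness in families without further comment; see \cite{bcr,dm}.

Call $S$ \emph{thin} if it is a compact semi-algebraic set of dimension less than $p$ with $\partial\Y\subset S\subset\Y$, and let $d_S$ be the distance to $S$. The open ball $B(u,d_S(u))$ lies in $\Y\setminus S$ if $u\in\Y$, and misses $\Y$ otherwise. By the tube estimate of \cite{wong},
\begin{equation}\label{tube}
\vol\{y:|y|\le3R,\ d_S(y)\le\delta\}\le C\delta,\qquad\delta>0.
\end{equation}

Fix a finite set $\mathcal E$ of unit vectors of $\R^p$, containing the coordinate vectors, such that for $\ell=2,4$ the operators $\partial_e^\ell$, $e\in\mathcal E$, span all partial derivatives of order $\ell$. A thin set $Z$ is \emph{adapted} to a function $G$ if $G$ is finite and $C^5$ on $\Y\setminus Z$, and all $\partial_{e_1}\cdots\partial_{e_k}G$ with $k\le5$ and $e_j\in\mathcal E$ have locally constant sign there. Every semi-algebraic function on $\Y$ that is finite almost everywhere has an adapted thin set. Larger thin sets remain adapted.

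If $\theta\in C^{k+1}(-a,a)$ and $\theta^{(k+1)}$ does not change sign, then
\begin{equation}\label{gromov}
|\theta^{(k)}(0)|\le (2k+2)^ka^{-k}\sup|\theta|.
\end{equation}
Indeed, on one half of the interval $\theta^{(k)}$ has constant sign and modulus at least $|\theta^{(k)}(0)|$, and it suffices to take there a $k$-th difference with step $a/(k+1)$. This device is due to Gromov; see \cite{kp}.

\subsection{Nondegenerate problems}
Let $\Lambda(y)$ be the least $\lambda\ge0$ such that
\[|x-\xi|^2\le\lambda\,(f(x,y)-J(y))\qquad\forall x\in\K_y,\ \xi\in\X^*_y,\]
with $\Lambda(y)=\infty$ if there is none. This function is semi-algebraic.

\begin{defn}
The problem is \emph{nondegenerate} if, for some thin set $S$,
\begin{align}
d_S(y)\,|J(y)-J(v)|&\le C|y-v|&&\forall y,v\in\Y,\label{N1}\\
\int_\Y\min(\Lambda,T)\,\min(1/d_S,T)\,dy&\le C\log^2T&&\forall T\ge2.\label{N2}
\end{align}
\end{defn}

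By (\ref{N2}), $\Lambda$ is finite almost everywhere, so $\X^*_y=\{g(y)\}$ for almost all $y$. The definition allows $J$ to jump across $S$. It also allows $\Lambda$ to blow up, as it does where the minimizer switches between two branches. For a single problem, genericity of quadratic growth is known \cite{dil}. We need the following integrated version.

\begin{thm}\label{th-gen}
For any $f$, the problem with objective $f+c'x$ is nondegenerate for all $c$ in an open dense subset of $\R^n$ whose complement has measure zero.
\end{thm}

\begin{proof}
It suffices to consider $c$ in an open ball $B$. Write $J(y,c)$ and $\Lambda(y,c)$ for the perturbed quantities. The function $J(y,\cdot)$ is concave and $R$-Lipschitz on $\R^n$.

\emph{Step 1: one set $S$ gives (\ref{N1}) for all $c\in B$.} We use a selection argument in the spirit of \cite{kur}. Let $\Omega$ be an open dense semi-algebraic subset of ${\rm int}\,\Y\times B$ on which $J$ is $C^1$. Put
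\[G_j(y):=\sup\{|\partial_{y_j}J(y,c)|:(y,c)\in\Omega\},\qquad \sup\emptyset:=0.\]
Whenever $G_j(y)>T>0$, choose $c(y,T)$ semi-algebraically so that $(y,c(y,T))\in\Omega$ and $|\partial_{y_j}J|>T$ at this point. Fix $T$ and a line parallel to the $j$-th axis. At all but finitely many points of the line where $G_j>T$, the chain rule gives
\[T<\Big|\frac{d}{dy_j}J(y,c(y,T))\Big|+R\,\Big|\frac{d}{dy_j}c(y,T)\Big|.\]
The function $J(y,c(y,T))$ and the coordinates of $c(y,T)$ are bounded, and have a bounded number of intervals of monotonicity, uniformly in $T$ and in the line. Integrating, we find that $\{G_j>T\}$ meets the line in a set of length at most $C/T$. In particular $G_j$ is finite almost everywhere.

The compact-valued map $y\mapsto\K_y$ is upper semicontinuous, so its discontinuities form a meagre set \cite{fort}. This set is semi-algebraic, hence of dimension less than $p$. Let $S$ be a thin set that contains it and is adapted to all $G_j$. For $y\in\Y\setminus S$, monotonicity gives $G_j\ge G_j(y)$ on a segment of length $d_S(y)$ parallel to the $j$-th axis. Hence $G_j(y)\le C/d_S(y)$.

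For almost all $c$, the function $J(\cdot,c)$ is thus continuous on $B(y,d_S(y)/2)$, with gradient at most $C/d_S(y)$ outside a semi-algebraic set of dimension less than $p$. So it is $C/d_S(y)$-Lipschitz on this ball. For $v$ outside the ball, (\ref{N1}) follows from boundedness. By continuity in $c$, (\ref{N1}) holds for all $c\in B$.

\emph{Step 2: uniformly in $y\in\Y$,}
\begin{equation}\label{weak}
\vol\{c\in B:\Lambda(y,c)>T\}\le C/T.
\end{equation}
This is a maximal function form of Alexandrov's theorem. The Laplacian $\varpi:=-\Delta_cJ(y,\cdot)$ is a positive measure, and $\varpi(B(c,t))\le Ct^{n-1}$ by the Lipschitz bound. Let $M(c):=\sup_{t>0}t^{-n}\varpi(B(c,t))$. Radii $t\ge1$ contribute at most $C$, so the Hardy--Littlewood inequality gives $\vol\{c\in B:M(c)>T\}\le C/T$.

Let $\xi$ be a minimizer for $(y,c)$. The function $w(b):=J(y,c)+b'\xi-J(y,c+b)$ is convex and nonnegative, and $w(0)=0$. Its mean over the sphere $|b|=t$ is a constant times $\int_0^tr^{1-n}\varpi(B(c,r))\,dr\le M(c)t^2$. Moreover $w(b)$ is at most the mean of $w$ over $B(b,|b|)$, hence at most $2^n$ times its mean over $B(0,2|b|)$. So $w(b)\le C_1M(c)|b|^2$. For $x\in\K_y$ and all $b$ we get
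\[f(x,y)+c'x-J(y,c)\ge b'(\xi-x)-C_1M(c)|b|^2.\]
Maximizing over $b$ yields $\Lambda(y,c)\le4C_1M(c)$, and (\ref{weak}) follows.

\emph{Step 3.} Let $I(c,T)$ be the integral in (\ref{N2}), with $S$ from Step 1. By (\ref{weak}), (\ref{tube}) and Fubini's theorem, $\int_BI(c,T)\,dc\le C\log^2T$. The volume of the fibers of a semi-algebraic family of bounded sets is definable in the o-minimal structure $\R_{\rm an,exp}$ \cite{clr,dm}, and so $I$ is definable. Therefore $\lim_{T\to\infty}I(c,T)/\log^2T$ exists in $[0,\infty]$ for every $c\in B$, and the set where it is infinite is definable. This set is null by Fatou's lemma, so its closure has dimension less than $n$. Outside it, (\ref{N2}) holds.
\end{proof}

\section{Rates for the hierarchy of semidefinite relaxations}

\subsection{Notation and preliminaries}
The constraints satisfy \emph{LICQ} if, at every point of $\K$, the gradients in $(x,y)$ of the active $h_j$ are linearly independent. A pair $\pm h_j$ counts as one constraint. We rely on the following result, whose proofs are provided in \cite{opt} as Lean certificates.

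\begin{thm}[{\cite[Theorems 2.2 and 2.19]{opt}}]\label{th-opt}
Consider any Archimedean system of polynomial inequalities with nonempty solution set, and let $q$ be a polynomial that is nonnegative on this set. Then $q+C\eta_k^\ell\in Q_k$ for all large $k$, with $C$ depending on $q$ and on the system, where
\begin{equation}\label{regimes}
(\ell,\eta_k)=(2,\ \log^2k/k)\ \mbox{ in general},\qquad(\ell,\eta_k)=(4,\ 1/k)\ \mbox{ under LICQ}.
\end{equation}
\end{thm}

\begin{lem}\label{lem-unif}
In both cases of (\ref{regimes}), for every $D$ there are $C$ and $k_1$ such that $q+C\|q\|\eta_k^\ell\in Q_k$ for all $k\ge k_1$ and all $q\in\R[x,y]_D$ nonnegative on $\K$.
\end{lem}

\begin{proof}
The set $A$ of such $q$ with $\|q\|\le1$ is compact and semi-algebraic. It is a finite union of basic closed sets \cite[Theorem 2.7.2]{bcr}, hence, with squared slack variables, of projections of compact real algebraic sets. By resolution of singularities \cite{hir} and induction on the dimension, these algebraic sets may be taken nonsingular. Near each of its points, a nonsingular set is defined by equations with independent gradients, and is transversal to the small spheres centered at that point. So $A$ is a finite union of sets $\Pi(V)$, where $\Pi$ is linear and $V$ is defined by equations and one ball constraint satisfying LICQ.

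The joint description of $\K\times V$ is Archimedean, and satisfies LICQ if that of $\K$ does. Apply Theorem \ref{th-opt} to the single polynomial $(x,y,v)\mapsto\Pi(v)(x,y)$ on $\K\times V$, and fix $v\in V$ in the resulting identity.
\end{proof}

\subsection{Semidefinite relaxations}
For $\z=(z_{\alpha\beta})_{|\alpha|+|\beta|\le2i}$, let $L_\z$ be the linear form with $L_\z(x^\alpha y^\beta)=z_{\alpha\beta}$. The relaxation of order $i$ of \cite{las} is\footnote{In the arXiv version of \cite{las} the marginal constraints are printed with $|\beta|\le i$. The dual program stated there corresponds to $|\beta|\le 2i$, which we follow.}
\begin{equation}\label{primal}
\rho_i:=\inf\Big\{L_\z(f):\ L_\z\ge0\mbox{ on }Q_i,\quad L_\z(y^\beta)=\int y^\beta d\varphi,\ |\beta|\le2i\Big\}.
\end{equation}
The order $i$ is always assumed large. The sequence $\rho_i$ is nondecreasing and bounded above by $\rho:=\int J\,d\varphi$.

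To a feasible solution $\z^i$ we attach an estimate of $g$. Fix a real Schwartz function $\omega$ on $\R^p$ with $\int\omega^2=1$, whose Fourier transform $\int\omega(y)\e^{-{\rm i}\xi'y}dy$ is supported in the unit ball. Let
\begin{equation}\label{grid}
\eps:=\log^2i/i,\qquad U:=\{u\in\eps\mathbb Z^p:|u|\le2R\}.
\end{equation}
Let $P_u$ be the Taylor polynomial at $0$, of degree $\lfloor i/8\rfloor$, of $y\mapsto\omega((y-u)/\eps)$. Define
\[\hat g^i(y):=\sum_{u\in U,\ P_u\ne0}P_u(y)^2\ \frac{L_{\z^i}(P_u^2\,x)}{\int P_u^2\,d\varphi}\ \in\R^n.\]
This is polynomial in $y$ and linear in $\z^i$. For any fixed $D\ge\max(1,\deg f)$, we measure the error by
\[e_i:=\max_{|\alpha|+|\beta|\le D}\Big|z^i_{\alpha\beta}-\int g(y)^\alpha y^\beta d\varphi\Big|+\int|\hat g^i-g|\,d\varphi.\]
Finally, let
\[\kappa_i:=\sum_{s=1,2,4,\ldots;\ s\le i/4}\frac{\rho_i-\rho_{i-s}}{s}.\]
This number is known once the relaxations up to order $i$ have been solved.

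\begin{thm}\label{th-main}
Let $\z^i$ be feasible for (\ref{primal}), and let $\tau_i:=L_{\z^i}(f)-\rho_i$.

{\rm (a)} If $\P_y$ has a unique minimizer for almost all $y$, and $\tau_i\le1/i$, then $e_i=O(i^{-\gamma})$ for some $\gamma>0$.

{\rm (b)} If the problem is nondegenerate, then for all large $i$,
\begin{equation}\label{apost}
e_i\le C\log^2i\ \Big(\frac{\log^4i}{i^2}+\kappa_i+\tau_i\Big)^{1/2}.
\end{equation}

{\rm (c)} If the problem is nondegenerate and $\tau_i\le i^{-2}$, then for all large $N$,
\begin{equation}\label{rms}
\Big(\frac1N\sum_{i=N}^{2N-1}e_i^2\Big)^{1/2}\le C\,\frac{\log^4N}{N}.
\end{equation}
All but $O(N/\log N)$ of the orders $i\in[N,2N)$ satisfy $\kappa_i\le\log^4i/i^2$, and for these
\begin{equation}\label{rate}
e_i\le C\,\frac{\log^4i}{i}.
\end{equation}
If in addition $J$ is Lipschitz on $\Y$, then (\ref{rate}) holds for all large $i$.
\end{thm}

The proof is given in Section \ref{app}.

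\subsection{The dual relaxations}
The dual of (\ref{primal}) is
\begin{equation}\label{dual}
\rho_i^*:=\sup\Big\{\int\pi\,d\varphi:\ \pi\in\R[y]_{2i},\ f-\pi\in Q_i\Big\}.
\end{equation}
A feasible $\pi$ satisfies $\pi\le J$ on $\Y$. So $\rho-\rho_i^*$ is the infimum of $\|J-\pi\|_{L_1(\varphi)}$ over the feasible $\pi$. In the next lemma, (a) is a standard duality argument, and (b) is the localization step behind Theorem \ref{th-main}(b).

\begin{lem}\label{lem-dual}
{\rm (a)} $\rho_i^*\le\rho_i\le\rho^*_{i+k_0}$.

{\rm (b)} Let $\z$ be feasible for (\ref{primal}), let $s\le i/2$, and let $P\in\R[y]_s$ satisfy $P^2\le1$ on $\Y$. Then
\[L_\z\big((1-P^2)f\big)-\int(1-P^2)J\,d\varphi\ \le\ L_\z(f)-\rho^*_{i-s}.\]
\end{lem}

\begin{proof}
(a) The first inequality is weak duality. Let $\mathcal C:=Q_{i+k_0}\cap\R[x,y]_{2i}$. For $k\le i$, the polynomial $R^{2k}-|(x,y)|^{2k}$ is $R^2-|(x,y)|^2$ times a sum of squares, and lies in $\mathcal C$. So $R^{2k}-a^2\in\mathcal C$ for each monomial $a$ of degree $k$. As $\pm2ab=(a\pm b)^2-a^2-b^2$, the constant $1$ is interior to $\mathcal C$. Hence
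\[\Phi(q):=\sup\Big\{\int\pi\,d\varphi:\pi\in\R[y]_{2i},\ q-\pi\in\mathcal C\Big\}\le\max_\K q\]
is finite and superlinear on $\R[x,y]_{2i}$. The Hahn--Banach theorem gives a linear form $L\ge\Phi$ with $L(f)=\Phi(f)$. It is feasible for (\ref{primal}), so $\rho_i\le\Phi(f)\le\rho^*_{i+k_0}$.

(b) Let $\pi$ be feasible for (\ref{dual}) at order $i-s$. Then $P^2(f-\pi)\in Q_i$, so
\[L_\z(P^2f)\ge\int P^2\pi\,d\varphi\ge\int P^2J\,d\varphi-\int(J-\pi)\,d\varphi.\]
The left side in (b) is therefore at most $L_\z(f)-\int\pi\,d\varphi$.
\end{proof}

Say that $G:\Y\to\R$ has \emph{smoothness} $\nu\ge0$ if for each $v\in\Y$ there is a polynomial $b_v$ of degree at most $\nu$ such that $\|b_v\|\le C$ and $|G(y)-b_v(y)|\le C|y-v|^\nu$ on $\Y$. Bounded functions have smoothness $0$, Lipschitz functions have smoothness $1$, and restrictions of $C^{1,1}$ functions have smoothness $2$.

\begin{thm}\label{th-val}
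Let $J$ have smoothness $\nu$. Then $\rho-\rho_i$ and $\rho-\rho_i^*$ are

{\rm (a)} $O\big((\log^2i/i)^{1+\nu}\big)$ if $\nu<1$, and $O(\log^5i/i^2)$ if $\nu=1$;

{\rm (b)} $O(i^{-1-\nu})$ if LICQ holds and $\nu<3$.
\end{thm}

This is also proved in Section \ref{app}. Uniqueness of minimizers is not required.

\subsection{Functionals and persistency}

\begin{cor}
Let the problem be nondegenerate, let $\tau_i\le i^{-2}$, and let $q\in\R[x,y]$. Then
\[\frac1N\sum_{i=N}^{2N-1}L_{\z^i}(q)=\int q(g(y),y)\,d\varphi+O\Big(\frac{\log^4N}N\Big).\]
If $\K_y$ does not depend on $y$, the average may be replaced by $L_{\z^N}(q)$.
\end{cor}

\begin{proof}
Take $D\ge\deg q$ and use (\ref{rms}). If $\K_y$ is constant then $J$ is Lipschitz, and (\ref{rate}) applies.
\end{proof}

For a Boolean variable $x_k$, the choice $q=x_k$ gives its persistency $\varphi(\{y:g_k(y)=1\})$ at this rate.

\subsection{Illustrative examples}
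Let $\Y=[-1,1]$ be defined by $h_1=1-y^2$, and let $\varphi$ be uniform. Suppose that $J$ is a polynomial on each side of $0$, and that its first derivative to be discontinuous at $0$ has order $\nu\ge0$. Then
\begin{equation}\label{lower}
\rho-\rho_i\ge C^{-1}i^{-1-\nu}.
\end{equation}
To see this, let $k\in\{2i+2,2i+3\}$ and define $\phi(\cos t):=\sin kt$ for $t\in[0,\pi]$. Then $|\phi|\le1$, and $\phi$ is orthogonal to $\R[y]_{2i}$. So the images of $(1\pm\phi)\varphi$ under $y\mapsto(g(y),y)$ are feasible for (\ref{primal}), and
\[\rho-\rho_i\ge\frac14\Big|\int_{-\pi}^\pi F(t)\,\e^{-{\rm i}kt}\,dt\Big|,\qquad F(t):=J(\cos t)\sin t.\]
The odd periodic function $F$ is smooth except at $\pm\pi/2$, where $F^{(\nu)}$ has nonzero jumps $a_\pm$. Integration by parts shows that the integral has modulus $k^{-1-\nu}|a_++(-1)^ka_-|+O(k^{-2-\nu})$. One of the two values of $k$ gives (\ref{lower}).

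\begin{ex}\label{ex1}
Let $h_2=(x^2-1)(9-x^2)$, $h_3=1+y-x$, and $f=cx$ with $c<0$. Assumption \ref{ass} holds because $27-2x^2=h_2+(x^2-6)^2$, and LICQ holds too. Here $g(y)=-1$ for $y<0$ and $g(y)=1+y$ for $y\ge0$. Since $\Lambda\le6/|c|$, the problem is nondegenerate with $S=\{-1,0,1\}$. If $\tau_i\le i^{-2}$, then (\ref{lower}) gives, for all large $i$,
\[z^i_{10}-\int g\,d\varphi=\frac{\rho-\rho_i-\tau_i}{|c|}\ge\frac1{Ci}.\]
So the exponent in (\ref{rms}) and (\ref{rate}) is optimal for an open set of $c$, even for exactly optimal $\z^i$.
\end{ex}

\begin{ex}
For $h_2=1-x^2$ and $f=xy$ one has $J(y)=-|y|$. For $h_2=x(1-x)$ and $f=(x-y)^2$ one has $J(y)=\min(y,0)^2$. By Theorem \ref{th-val}(b) and (\ref{lower}), the gaps are exactly of order $i^{-2}$ and $i^{-3}$, respectively.
\end{ex}

\begin{ex}
Let $h_2=1-x^2$ and $f=x^{2k}$, so that $\rho_i=0$ and $g=0$. For $0<t<1$, the moments of $\delta_t\otimes\varphi$ are feasible, with $\tau_i=t^{2k}$ and $e_i\ge t$. For $k=1$ the problem is nondegenerate, and the tolerance $1/i$ of \cite{las} permits an error $i^{-1/2}$. This is why Theorem \ref{th-main}(c) asks for $\tau_i\le i^{-2}$. Large values of $k$ show that no single $\gamma$ works in (a), and that nondegeneracy cannot be dropped from (b) or (c).
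\end{ex}

\section{Appendix}\label{app}

Fix a feasible solution $\z$ of (\ref{primal}) and write $L:=L_\z$. In the general case we take $\ell=2$ and $\eps$ as in (\ref{grid}). For Theorem \ref{th-val}(b) only, we take $\ell=4$ and $\eps=60R/i$, and define $U$ and $P_u$ with this $\eps$. In both cases $|U|$ is of order $\eps^{-p}$. We write $\mu(G)$ for $\int G\,d\mu$.

If $Z$ is thin, (\ref{tube}) gives $\eps^p\,\#\{u\in U:d_Z(u)\le\delta\}\le C(\delta+\eps)$. Summing over dyadic $\delta$,
\begin{equation}\label{sums}
\eps^p\sum_{u\in U}(\eps+d_Z(u))^{-a}\le\begin{cases}C\eps^{1-a},&a>1,\\ C\log i,&a=1.\end{cases}
\end{equation}
We also use the following consequence of Taylor's formula:
\begin{equation}\label{taylor}
\Big|\e^{{\rm i}\xi'y}-\sum_{k\le s}\frac{({\rm i}\xi'y)^k}{k!}\Big|\le\e^{-s}\qquad\mbox{if }y\in\Y\mbox{ and }\e^2R|\xi|\le s+1.
\end{equation}

\subsection{Rounding to a measure}
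Poisson summation gives $\sum_{u\in\eps\mathbb Z^p}\omega((y-u)/\eps)^2=1$. By Fourier inversion and (\ref{taylor}), $|P_u(y)-\omega((y-u)/\eps)|\le C\e^{-i/8}$ on $\Y$. Put
\[\Theta:=1-\sum_{u\in U}P_u^2,\quad\varphi_u:=P_u^2\varphi,\quad a_u:=\varphi_u(1),\quad W_u(y):=\eps^\ell+|y-u|^\ell.\]
Since $\omega$ decays rapidly and $\varphi$ has a bounded density,
\begin{equation}\label{window}
\sup_\Y|\Theta|\le Ci^{-10},\qquad\varphi_u(W_u^j)\le C\eps^{p+j\ell},\quad j=0,1,2.
\end{equation}

For a bounded Borel function $G$ on $\Y$, let $|G|_u$ be the infimum of all $M$ for which some $b\in\R[y]_{\ell-1}$ satisfies
\begin{equation}\label{local}
\|b\|\le M,\qquad|G-b|\le MW_u\ \mbox{ on }\Y.
\end{equation}
Define the seminorm $[G]:=\eps^{p+\ell}\sum_{u\in U}|G|_u$. Directly from the definition,
\[C^{-1}\eps^\ell\sup_\Y|G|\le[G]\le C\sup_\Y|G|,\qquad[1]\le C\eps^\ell.\]

\begin{lem}\label{lem-round}
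Let $L_u(q):=L(P_u^2q)$. There are positive measures $\mu_u$ on $\K$, of mass $a_u$, such that
\begin{equation}\label{match}
|L_u(q)-\mu_u(q)|\le C\eps^{p+\ell}\|q\|\quad(\deg q\le2D+\ell),\qquad\mu_u(W_u)\le C\eps^{p+\ell}.
\end{equation}
Their sum $\mu:=\sum_{u\in U}\mu_u$ satisfies
\begin{align}
|\mu(G)-\varphi(G)|&\le C[G]&&\mbox{for bounded Borel $G$ on $\Y$},\label{R1}\\
|\mu(Gq)-L(Gq)|&\le C[G]\,\|q\|&&\mbox{for }G\in\R[y]_{\lfloor i/2\rfloor},\ q\in\R[x,y]_D.\label{R2}
\end{align}
\end{lem}

\begin{proof}
If $a_u=0$ then $P_u=0$, and we take $\mu_u=0$. Otherwise, note that $L_u\ge0$ on $Q_{\lfloor i/2\rfloor}$. Lemma \ref{lem-unif}, applied to $q-\min_\K q$, gives
\[L_u(q)/a_u\ge\min_\K q-C\eps^\ell\|q\|,\qquad\deg q\le2D+\ell.\]
By separation, $L_u/a_u$ is within distance $C\eps^\ell$ of the compact convex set of moment vectors, up to this degree, of probability measures on $\K$. As $a_u\le C\eps^p$, this gives the first part of (\ref{match}). The second follows because $W_u$ is a polynomial of bounded norm and $L_u(W_u)=\varphi_u(W_u)$.

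Let $b,M$ satisfy (\ref{local}). Since $L_u(b)=\varphi_u(b)$,
\[|\mu_u(G)-\varphi_u(G)|\le M\mu_u(W_u)+|\mu_u(b)-L_u(b)|+M\varphi_u(W_u)\le CM\eps^{p+\ell}.\]
Summing over $u$ and adding $|\varphi(\Theta G)|\le C[G]$ proves (\ref{R1}).

For (\ref{R2}), let $\|q\|\le1$. We have $L_u(q^2)\le C\eps^p$ by (\ref{match}), and $L(q^2)\le C$ by Lemma \ref{lem-unif}. The polynomials $P_u(G-b)$, $P_uq$ and $\Theta G$ have degree at most $i$. So the Cauchy--Schwarz inequality for $L$ and the marginal constraints give
\begin{align*}
|L_u((G-b)q)|^2&\le\varphi_u((G-b)^2)\,L_u(q^2)\le CM^2\eps^{2p+2\ell},\\
|L(\Theta Gq)|^2&\le\varphi(\Theta^2G^2)\,L(q^2)\le C[G]^2.
\end{align*}
By (\ref{match}), both $|L_u(bq)-\mu_u(bq)|$ and $|\mu_u((G-b)q)|$ are at most $CM\eps^{p+\ell}$. Summing over $u$ proves (\ref{R2}).
\end{proof}

\begin{lem}\label{lem-smooth}
Let $G$ be a fixed semi-algebraic function on $\Y$ with smoothness $\nu$. Then $[G]\le C\eps^{1+\nu}$ if $\nu<\ell-1$, and $[G]\le C\eps^\ell\log i$ if $\nu=\ell-1$.
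\end{lem}

\begin{proof}
Let $Z$ be adapted to $G$, let $u\in U$, and put $d:=d_Z(u)$. By (\ref{sums}) it suffices to prove $|G|_u\le C(\eps+d)^{\nu-\ell}$.

Suppose that $u\notin\Y$ or $d\le\eps$, and let $v$ be a point of $\Y$ nearest to $u$. For $y\in\Y$ we have $|y-v|\le2|y-u|$ and $\eps+|y-u|\ge(\eps+d)/2$. Hence
\[|G-b_v|\le C(\eps+|y-u|)^\nu\le C(\eps+d)^{\nu-\ell}W_u.\]

Suppose now that $u\in\Y$ and $d>\eps$. For $v\in B(u,d/2)$, apply (\ref{gromov}) with $k=\ell$ to $G-b_v$, on the segments of half-length $d/2$ centered at $v$ with directions in $\mathcal E$. This gives $|\nabla^\ell G(v)|\le Cd^{\nu-\ell}$. So the Taylor polynomial $b$ of $G$ at $u$, of degree $\ell-1$, satisfies
\begin{equation}\label{rem}
|G(y)-b(y)|\le Cd^{\nu-\ell}|y-u|^\ell
\end{equation}
on $B(u,d/2)$. On this ball $|b-b_u|\le Cd^\nu$, so the Taylor coefficients of $b-b_u$ of order $k$ at $u$ are at most $Cd^{\nu-k}$. Together with $|G-b_u|\le C|y-u|^\nu$, this extends (\ref{rem}) to all $y\in\Y$. It also shows that $\|b\|\le Cd^{\nu-\ell}$.
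\end{proof}

\subsection{Proof of Theorem \ref{th-val}}
Since $f\ge J$ on $\K$, (\ref{R1}) with $G=J$ and (\ref{R2}) with $G=1$ give
\begin{equation}\label{regret}
0\le\mu(f-J)\le L(f)-\rho+C([J]+\eps^\ell).
\end{equation}
As $\z$ is arbitrary, $\rho-\rho_i\le C([J]+\eps^\ell)$. Now use Lemmas \ref{lem-smooth} and \ref{lem-dual}(a). \qed

\subsection{A weighted estimate}
From now on $\ell=2$, $\eps=\log^2i/i$, $\z=\z^i$, and $C_0:=48\e^2R$. If $J$ jumps, (\ref{regret}) only bounds $\mu(f-J)$ by $\tau_i+C\eps$. The weight $d_S$ allows a second-order bound.

\begin{lem}\label{lem-weight}
If (\ref{N1}) holds, then
\[\mathcal R:=\int_{\{d_S(y)\ge C_0\eps\}}d_S(y)\,(f-J)\,d\mu\ \le\ C\log^2i\ (\eps^2+\kappa_i+\tau_i).\]
\end{lem}

\begin{proof}
Fix a smooth $\zeta\ge0$ supported in the unit ball, with $\int\zeta=1$ and $|\hat\zeta(\xi)|\le C\exp(-|\xi|^{2/3})$. Any Gevrey bump function of order less than $3/2$ will do. Let $s$ be a power of $2$ with $\e^2R\log^2i\le s\le i/8$, and put
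\[\delta=\delta_s:=\frac{\e^2R\log^2i}{s},\qquad\chi:=1_{\{d_S\le2\delta\}}*\delta^{-p}\zeta(\cdot/\delta),\qquad\psi=\psi_s:=1-\chi^2.\]
Then $0\le\psi\le1$, with $\psi=0$ where $d_S\le\delta$ and $\psi=1$ where $d_S\ge3\delta$. Also $|\nabla^k\psi|\le C\delta^{-k}$ for $k=1,2$. All constants in this proof are independent of $s$.

\emph{Polynomial approximation.} We have $|\hat\chi(\xi)|\le C\exp(-|\delta\xi|^{2/3})$ and $1/i\le\delta\le1$. The frequencies with $|\delta\xi|>\log^2i$ contribute at most $Ci^p\exp(-\frac12\log^{4/3}i)$ to $\chi$, and (\ref{taylor}) applies to the others. So $\chi$ is within $Ci^{-10}$ of a real polynomial of degree $s$ on $\Y$. Multiplying it by a factor $1-O(i^{-10})$, we obtain $P\in\R[y]_s$ with
\begin{equation}\label{cut}
P^2\le1,\qquad|1-P^2-\psi|\le Ci^{-10}\qquad\mbox{on }\Y.
\end{equation}

\emph{The seminorms of $\psi$ and $\psi J$.} Let $Z\supset S$ be adapted to $J$. By (\ref{N1}), $|\nabla J|\le C/d_S$ on $\Y\setminus Z$. Apply (\ref{gromov}) with $k=1$ to the partial derivatives of $J$, on coordinate segments of half-length $d_Z/2$. This gives $|\nabla^2J|\le C/(d_Sd_Z)$ on $\Y\setminus Z$.

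Let $G$ be $\psi$ or $\psi J$ on $\Y$, and zero outside $\Y$. It vanishes where $d_S\le\delta$, in particular near $\partial\Y$, and so it is $C/\delta$-Lipschitz on $\R^p$ by (\ref{N1}). The derivatives of $\psi$ vanish unless $d_Z\le d_S\le3\delta$. Hence $|\nabla^2G|\le C/(\delta d_Z)$ off $Z$.

If $d_Z(u)\le\eps$, take $b:=G(u)$, so that $|G-b|\le C|y-u|/\delta\le CW_u/(\delta\eps)$. Otherwise let $b$ be the affine function tangent to $G$ at $u$. Then $|G-b|\le C|y-u|^2/(\delta d_Z(u))$, by the Hessian bound if $|y-u|\le d_Z(u)/2$ and by the Lipschitz bound if not. In both cases $\|b\|\le C/\delta$. So $|G|_u\le C\delta^{-1}(\eps+d_Z(u))^{-1}$, and (\ref{sums}) gives
\begin{equation}\label{psi}
[\psi]+[\psi J]\le C\delta^{-1}\eps^2\log i.
\end{equation}

\emph{Localization.} Use (\ref{R2}) with $G=1-P^2$ and $q=f$, and (\ref{R1}) with $G=\psi J$. By (\ref{cut}), (\ref{psi}) and Lemma \ref{lem-dual}(b),
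\begin{align*}
\mu(\psi\,(f-J))&\le L((1-P^2)f)-\varphi((1-P^2)J)+C\delta^{-1}\eps^2\log i\\
&\le\tau_i+\rho_i-\rho_{i-2s}+C\delta^{-1}\eps^2\log i.
\end{align*}
Here we used $\rho^*_{i-s}\ge\rho_{i-2s}$, which follows from Lemma \ref{lem-dual}(a) since $s\ge k_0$. Multiply by $\delta_s$ and sum over the $O(\log i)$ values of $s$:
\[\mu\Big(\sum_s\delta_s\psi_s\,(f-J)\Big)\le C\log^2i\ (\eps^2+\kappa_i+\tau_i).\]
The numbers $\delta_s$ form a dyadic sequence whose largest term exceeds $1/2$ and whose smallest term is below $C_0\eps/3$. If $y\in\Y$ and $d_S(y)\ge C_0\eps$, consider the largest $\delta_s\le d_S(y)/3$. It satisfies $\psi_s(y)=1$ and $\delta_s\ge d_S(y)/C$. The lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{th-main}}
Let $Z$ be a thin set adapted to $J$ and to the coordinates of $g$, outside which the minimizer is unique. In (b) and (c) we also require that $Z$ contain $S$ and be adapted to $\Lambda$. Put $E:=\int|x-g(y)|\,d\mu$. We first show that
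\begin{equation}\label{reduce}
e_i\le C(E+\eps\log i).
\end{equation}
Let $q$ be a monomial of degree at most $D$, and $G(y):=q(g(y),y)$. Then $|L(q)-\mu(q)|\le C\eps^2$ by (\ref{R2}), and $|\mu(q)-\mu(G)|\le CE$. By (\ref{R1}) and Lemma \ref{lem-smooth} with $\nu=0$, $|\mu(G)-\varphi(G)|\le C\eps$. This bounds the first term of $e_i$.

For the second term, put $\xi_u:=g(u)$ if $u\in\Y$, and $\xi_u:=0$ otherwise. By (\ref{gromov}), $|\nabla g|\le C/d_Z$ on $\Y\setminus Z$. Use this when $|y-u|<d_Z(u)/2$, and the boundedness of $g$ otherwise, to get
\[|g(y)-\xi_u|\le C\,\frac{\eps+|y-u|}{\eps+d_Z(u)}\le\frac{C\,W_u(y)}{\eps\,(\eps+d_Z(u))},\qquad y\in\Y.\]
So $\sum_u(\mu_u+\varphi_u)(|g-\xi_u|)\le C\eps\log i$, by (\ref{window}), (\ref{match}) and (\ref{sums}). Moreover
\begin{align*}
\varphi(|\hat g^i-g|)&\le Ci^{-10}+\sum_u\big(|L_u(x)-a_u\xi_u|+\varphi_u(|g-\xi_u|)\big),\\
|L_u(x)-a_u\xi_u|&\le C\eps^{p+2}+\mu_u(|x-g|)+\mu_u(|g-\xi_u|).
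\end{align*}
This proves (\ref{reduce}).

Next, let $U':=\{u\in U\cap\Y:d_Z(u)\ge2C_0\eps\}$. For $u\in U'$ put $r_u:=d_Z(u)/(8\sqrt p)$ and $B_u:=B(u,r_u)$. For the other $u$ put $B_u:=\emptyset$. In all cases $(\eps+d_Z(u))^2\le CW_u$ on $\Y\setminus B_u$. Hence, by (\ref{match}) and (\ref{sums}),
\begin{equation}\label{far}
\sum_u\mu_u(\{y\notin B_u\})\le C\eps^{p+2}\sum_u(\eps+d_Z(u))^{-2}\le C\eps.
\end{equation}

(a) For $t>0$, the function $f-J$ is continuous and positive on the compact set
\[\{(x,y)\in\K:\ d_Z(y)\ge t,\ |x-g(y)|\ge t\}.\]
Its minimum there, taken to be $1$ if the set is empty, is a positive semi-algebraic function of $t$. So it is at least $t^k$ for some $k\ge1$ and all small $t$. By (\ref{far}),
\[\mu(\{d_Z<t\})\le C\eps+\sum_{d_Z(u)\le2t}a_u\le C(\eps+t).\]
Also $\mu(f-J)\le C\eps$, by (\ref{regret}) and Lemma \ref{lem-smooth}. Thus $E\le C(t+\eps+\eps t^{-k})$. Take $t=\eps^{1/(k+1)}$ and use (\ref{reduce}).

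(b) Let $T:=1/\eps$, and $\Lambda_u:=\sup_{B_u}\Lambda$ for $u\in U'$. We claim that
\begin{equation}\label{discrete}
\sum_{u\in U'}a_u\,\frac{\min(\Lambda_u,T)}{d_S(u)}\le C\log^2i.
\end{equation}
As $Z$ is adapted to $\Lambda$, there is $\varsigma\in\{\pm1\}^p$ with $\varsigma_j\partial_j\Lambda\ge0$ on $B(u,d_Z(u))$ for all $j$. The translate $B'_u:=B_u+2r_u\varsigma$ lies in $B(u,d_Z(u)/2)$. For $v\in B'_u$ and $y\in B_u$ we have $\varsigma_j(v_j-y_j)\ge0$ for all $j$, and so $\Lambda(v)\ge\Lambda_u$. Also $\eps\le d_S(v)\le2d_S(u)$. The term of index $u$ in (\ref{discrete}) is therefore at most
\[\frac{C\eps^p}{\vol B'_u}\int_{B'_u}\min(\Lambda,T)\min(1/d_S,T)\,dv.\]
If $v\in B'_u$, then $|u-v|\le d_Z(v)$ and $\eps\le d_Z(v)\le2d_Z(u)$. So a given $v$ lies in at most $C(d_Z(v)/\eps)^p$ of the balls $B'_u$, and each of these has volume at least $d_Z(v)^p/C$. Summing over $u$ and using (\ref{N2}) proves (\ref{discrete}).

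By (\ref{discrete}), the measures $\mu_u$ with $\Lambda_u>T$ have total mass at most $C\eps\log^2i$. Consider the other $u\in U'$, and $(x,y)\in\K$ with $y\in B_u$. Then $d_S(y)\ge d_S(u)/2\ge C_0\eps$, and
\[|x-g(y)|\le\Big(\frac{2\Lambda_u}{d_S(u)}\Big)^{1/2}\Big(d_S(y)\,\big(f(x,y)-J(y)\big)\Big)^{1/2}.\]
The Cauchy--Schwarz inequality, (\ref{far}) and (\ref{discrete}) now give
\begin{equation}\label{final}
E\le C\eps\log^2i+C\,\mathcal R^{1/2}\log i.
\end{equation}
Together with Lemma \ref{lem-weight} and (\ref{reduce}), this proves (\ref{apost}).

(c) For $s\le N/2$, telescoping and Theorem \ref{th-val}(a) with $\nu=0$ give
\[\sum_{i=N}^{2N-1}\frac{\rho_i-\rho_{i-s}}s\le\rho-\rho_{N-s}\le C\,\frac{\log^2N}N.\]
Hence $\sum_{i=N}^{2N-1}\kappa_i\le C\log^3N/N$. Squaring and summing (\ref{apost}) yields (\ref{rms}). Since $\kappa_i\ge0$, at most $CN/\log N$ of these orders have $\kappa_i>\log^4i/i^2$, and (\ref{apost}) gives (\ref{rate}) for the others.

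Finally, let $J$ be Lipschitz. By (\ref{regret}) and Lemma \ref{lem-smooth} with $\nu=1$, we have $\mathcal R\le C\mu(f-J)\le C\eps^2\log i$. So (\ref{final}) and (\ref{reduce}) give (\ref{rate}) for all large $i$. \qed

\end{document}
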